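# Car Dispatching without Bids: An $O((\log\log n)^2)$ Guarantee for Multi-Round Posted Prices on Networks without Driving Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridesharing platforms quote prices instead of collecting bids, and fairness requires that all riders on the same trip see the same price. We bound what this costs. The setting is advance booking on a spatiotemporal network with $n$ arcs, any number of drivers, independent Poisson demand, known valuation distributions of finite mean, and no driving costs. The platform posts at most one price per arc over $O(\log n)$ rounds, observes only who accepts, and then decides whom to serve. We prove that some such policy earns an $\Omega(1/(\log\log n)^2)$ fraction of the revenue of the optimal auction, and the same fraction of the first-best welfare. No regularity or large-market assumption is needed. This is an existence result, and we do not bound the time needed to compute the policy. We also show that with driving costs no bounded revenue ratio is possible.

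## 1 Introduction

A ridesharing platform that takes orders in advance can chain them into routes for its drivers. If riders bid their valuations, as in Ma et al. [2018], the platform can choose these routes with full information. Zhao et al. [2022] object that riders will not bid in practice. They replace the auction by one posted price per trip and maximize revenue within a class of such plans. This leaves a basic question: how much of the auction's revenue can posted prices recover?

The answer is "almost none" if routes are fixed before riders respond, as in the stochastic model of Zhao et al. For example, let one driver choose among $n$ trips, each with Poisson demand of mean $1/n$ and valuation $1$. A fixed route earns at most $1/n$, while waiting for the responses earns a constant. So the platform should dispatch after it sees who accepts.

Pricing remains difficult even then. A low price is right for a trip that fills a route the driver will take anyway. A high price is right for discovering a rider who is worth a detour. Detours come in logarithmically many scales, an auction can exploit all of them at once, and a rider who declines is lost. Picking a single scale loses a logarithmic factor. We show that on a network this loss can be reduced exponentially. Our contributions are three-fold.

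1. With independent Poisson demand and no driving costs, one price per trip, released in $O(\log n)$ rounds before dispatching, is within $O((\log\log n)^2)$ of both the optimal revenue and the first-best welfare (Theorem 1). The valuation distributions are arbitrary with finite means, and drivers may have different sets of permitted trips.
2. We reduce the fleet to a single driver who pays a toll for each price she asks (Section 3). We then show how this driver can profit from all scales of detours together (Section 4).
3. We show that driving costs cannot be added to the theorem: with them, the revenue ratio is unbounded on three arcs (Section 5).

**Related Works.** Chen et al. [2017], Banerjee et al. [2016] and Cashore et al. [2022] study network pricing in fluid, steady-state or large-market models. Feng et al. [2022] obtain constant factors for pricing followed by matching, where a driver serves one ride.

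The closest work is that of Feldman et al. [2022]. Their single-price clock auctions offer each bidder one price, in one round, and then select among those who accept. They obtain an $O(\log\log k)$ welfare approximation for downward-closed constraints with $k$ maximal feasible sets. A network can have exponentially many routes, so here this gives $O(\log n)$. For general downward-closed constraints on $n$ bidders, the best welfare ratio of randomized clock auctions was recently shown to be $\Theta(\log n/\log\log n)$ [Clock, 2026]. Our bound also holds with one bidder per arc (Section 5), so dispatching constraints admit an exponentially better ratio. Deferring the choice of whom to serve is necessary for this. Prices that must be honored on acceptance lose $\Omega(\log k/\log\log k)$ when one driver chooses among $k$ disjoint roads [Babaioff et al., 2007; Rubinstein, 2016].

We borrow three techniques. Relaxing a constraint so that it holds in expectation follows Chawla et al. [2010] and Alaei [2014]. The resampling coupling in Lemma 4, and its change of measure, come from the proof of the spread lemma by Mossel et al. [2022]. The count of records under a random order in Lemma 5 is as in Cohen [1997].

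## 2 Preliminaries

The network is a directed acyclic graph with at most $n$ arcs, where $n\ge16$. Vertices are spatiotemporal *states*, and arc $e$ is a trip from $e^-$ to $e^+$. Each of finitely many drivers has an initial state and a set of permitted arcs. A *route* is a directed path of permitted arcs from her initial state, and she can serve one rider on each of its arcs. Driving is free. We delete arcs that lie on no route.

Arc $e$ has a Poisson number of riders with mean $\lambda_e$. Their valuations are i.i.d., nonnegative and of finite mean. Arcs are independent, and all distributions are known. This includes the Gaussian-Poisson demand of Zhao et al., once negative valuations are discarded.

**Definition 1 (Posted-price policy).** In each round, the platform posts one price on each of some arcs that have no price yet, and observes who accepts. After the last round it chooses routes and serves some of the riders who accepted, selected uniformly at random within each arc. Served riders pay their arc's price, and the others pay nothing. The policy may be randomized.

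It is a dominant strategy to accept exactly when one's valuation is at least the price. Let $\mathrm{OPT}_{\rm rev}$ be the optimal expected revenue of a Bayesian incentive compatible, interim individually rational mechanism, where only valuations are private. Let $\mathrm{OPT}_{\rm wel}$ be the expected maximum total valuation that can be served.

**Theorem 1.** *There is an absolute constant $C$ such that every instance of the above model has a posted-price policy with $O(\log n)$ rounds whose expected revenue and welfare are at least*
$$\frac{\mathrm{OPT}_{\rm rev}}{C(\log\log n)^2}\qquad\text{and}\qquad\frac{\mathrm{OPT}_{\rm wel}}{C(\log\log n)^2},$$
*respectively. With one driver, one round suffices.*

It is enough to treat each objective separately and then flip a coin. We handle both with one notation. Let $\Lambda_e(p)=\lambda_e\Pr[v\ge p]$. Let $m_e(p)$ be the expected gain from serving a rider who accepted $p$, namely $p$ for revenue and $\mathbb E[v\mid v\ge p]$ for welfare. Let $R_e$ be the least nondecreasing concave function on $[0,\infty)$ with $R_e(0)=0$ and $R_e(\Lambda_e(p))\ge m_e(p)\Lambda_e(p)$ for all $p$. It is continuous because the mean is finite.

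The *rank* of a rider is $\lambda_e$ times her upper quantile, with ties broken randomly. The ranks on $e$ form a unit-rate Poisson process on $(0,\lambda_e)$. A rider of rank $z$ has *score* $R_e'(z)$. For welfare this is her valuation. For revenue it is the positive part of her ironed virtual valuation, and the expected revenue of any mechanism as above is at most the expected total score that it serves [Myerson, 1981]. In both cases the benchmark is at most
$$W:=\mathbb E[\text{maximum total score that can be served}].$$

**Lemma 1.** *For every arc $e$ and $q>0$, some price $p$ satisfies $m_e(p)\min\{\Lambda_e(p),q\}\ge R_e(q)/3$. If $q\le1$, the responses to this price yield a* signal *of probability exactly $q$, given which one driver on $e$ gains at least $R_e(q)/(6q)$ in expectation.*

*Proof.* Let $g=\sup_p m_e(p)\min\{\Lambda_e(p),q\}$. Then $m_e(p)\Lambda_e(p)\le g\,(1+\Lambda_e(p)/q)$ for all $p$, so $R_e(q)\le2g$. This gives the price. Someone accepts it with probability $1-\exp(-\Lambda_e(p))\ge\min\{\Lambda_e(p),1\}/2$. Use private coins to shrink or enlarge this event to probability $q$. The signal and an acceptance then occur together with probability at least $\min\{\Lambda_e(p),q\}/2$. ∎

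We also use the following consequence of Jensen's inequality.

**Fact 1.** *Suppose independent events have total probability at most $1$, and we pick uniformly among those that occur. Then each event, given that it occurs, is picked with probability at least $1/2$.*

Throughout, $\ell$ is the least power of two with $\ell\ge\max\{\log_2n,\ell_0\}$, where $\ell_0$ is a sufficiently large absolute constant. Let $\mathrm{POST}$ be the supremum of the expected gain over policies with at most $\ell$ rounds. Our goal is $W=O(\log^2\ell)\,\mathrm{POST}$.

## 3 Phase 1 of the Construction: Reduction to a Single Driver

We first replace the valuation distributions by a discrete model.

**Definition 2 (Item system).** There are levels $1,\dots,J$ with values $x_j=\ell^{8(j-1)}x_1$. Each arc carries at most one *item* of each level. Item $w$ has the value $x_w$ of its level and is *present* independently with probability $q_w$. Its *mean* is $r_w=q_wx_w$. We require:

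- **(I1)** If $w$ and $w'$ are on the same arc and $w'$ has the higher level, then $r_{w'}\le r_w/2$.
- **(I2)** $J\le\ell$ and $x_J\le2^{4\ell}x_1$. Every item has $nx_w<x_J$ and $q_w\ge2^{-\ell-1}$.

A *chain* of a driver is a set of items on distinct arcs of one of her routes. Let $\mathrm{FULL}$ be the expected maximum value of disjoint chains of present items, one per driver.

A *probing policy* works for at most $J$ rounds and probes at most one item per arc, learning whether it is present. It then collects disjoint chains of items that were probed and found present. Let $\mathrm{PROBE}$ be the best expected value of such a policy. The next lemma is proved in Appendix A.1.

**Lemma 2.** *There is an item system with $W\le O(\mathrm{POST})+O(\log\ell)\,\mathrm{FULL}$ and $\mathrm{PROBE}\le12\,\mathrm{POST}$.*

Drivers compete for the single probe that each arc allows. We separate them by charging a *toll* $\mu_e\ge0$ for probing arc $e$. Let $G_d$ be the maximum expected value minus tolls over probing policies for driver $d$ alone.

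**Lemma 3.** *There are tolls with $\sum_e\mu_e+\sum_dG_d\le4\,\mathrm{PROBE}$.*

*Proof.* Choose a randomized single-driver policy for each driver so as to maximize the total expected value, subject to each arc being probed at most once in expectation. This is a finite linear program. By duality its optimum is $\min_{\mu\ge0}(\sum_e\mu_e+\sum_dG_d)$.

Now let each driver take part with probability $1/2$, and run the policies in parallel. Answer the first probe of an arc truly, and answer the others by independent simulations. The runs are then independent and have their intended laws. With probability at least $1/2$, independently of driver $d$'s run, no other driver ever probes a given arc. On that event $d$ receives a true answer there. So we collect at least a quarter of the optimum of the program. ∎

Fix these tolls. The *guard* of arc $e$ is its highest-level item with $r_w\ge\ell\mu_e$, if there is one. The items on $e$ below the guard are called *low*. By (I1), they also satisfy $r_w\ge\ell\mu_e$. Let $V_d$ be the expected value of driver $d$'s best chain of present low items.

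**Theorem 2.** *For every driver, $V_d=O(\log\ell)\,G_d$.*

Section 4 proves Theorem 2. It implies the main result as follows.

*Proof of Theorem 1.* By (I1), the items on $e$ with $r_w\le\mu_e$ have total mean at most $2\mu_e$. Apart from these and the low items, an arc has at most $1+\log_2\ell$ items. Split them into that many families with at most one item per arc. Each family can be probed entirely in one round. Hence
$$\mathrm{FULL}\le2\sum_e\mu_e+(1+\log_2\ell)\,\mathrm{PROBE}+\sum_dV_d=O(\log\ell)\,\mathrm{PROBE}$$
by Theorem 2 and Lemma 3. Lemma 2 now gives $W=O(\log^2\ell)\,\mathrm{POST}$.

With one driver we may take $\mu=0$. The only multi-round policies in the proof of Theorem 2 are those of Lemma 7 and of Step 3 in Appendix A.2. Both decide in advance which item may be probed on each arc. Without tolls, they can make all these probes in one round. ∎

## 4 Phase 2 of the Construction: Probing for a Single Driver

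Fix a driver with initial state $s$, and write $V=V_d$ and $G=G_d$. Keep only the arcs on her routes. Write $u\preceq v$ if $v$ is reachable from $u$, and add a final state $t$ that follows all the others. There are at most $n+2$ states.

For $u\preceq v$, let $[u,v]$ be the set of arcs $e$ with $u\preceq e^-$ and $e^+\preceq v$. An item lies in $[u,v]$ if its arc does, and $w^-,w^+$ denote the ends of that arc. A *path* is a sequence $u_0\prec\dots\prec u_m$, and its consecutive pairs are its *steps*. Steps $(u,v)$ and $(u',v')$ *overlap* if $[u,v]\cap[u',v']\ne\emptyset$. Distinct steps of one path never overlap.

We first consider an idealized driver who cuts her journey into steps, makes at most one level-$j$ detour per step, and recurses on the rest. Put $\delta_j=\ell^3x_j$ and $\delta_0=x_1/\ell^5$, so that $x_j=\ell^5\delta_{j-1}$. Set $\phi_0=\Phi_0=0$. For $j\ge1$ define
$$\phi_j(u,v)=\max_\pi\Big\{\sum_w\pi_w\big(x_j+\Phi_{j-1}(u,w^-)+\Phi_{j-1}(w^+,v)\big)+\Big(1-\sum_w\pi_w\Big)\Phi_{j-1}(u,v)\Big\}.\tag{1}$$
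Here $w$ ranges over the low level-$j$ items in $[u,v]$, and the *target law* $\pi$ satisfies $0\le\pi_w\le q_w$ and $\sum_w\pi_w\le1$. Let $\Phi_j(u,v)$ be the maximum weight of a path from $u$ to $v$, where a step $I$ weighs $\min\{\phi_j(I),\delta_j\}$. The function $\Phi_j$ is nonnegative and superadditive.

**Lemma 4.** $V=O(\log\ell)\,\big(G+\phi_J(s,t)\big)$.

The proof is in Appendix A.2. Its idea is that the best chain can beat recursion (1) only by selecting unusually lucky stretches among many alternatives. In that case there are enough alternatives for a policy to do well by probing each arc at a random level.

Recursion (1) is not yet a policy, because it may consult one arc at many levels. To resolve these conflicts, we reroute the possible detours so that their steps do not overlap.

**Lemma 5 (Uncrossing).** *Give every step a weight in $[0,\delta]$, and let $\Phi(u,v)$ be the maximum weight of a path from $u$ to $v$. For a family $\mathcal F$ of steps, define $\Phi^{\mathcal F}$ in the same way, with weight zero for steps outside $\mathcal F$. Fix $a\preceq b$ and let $T=\Phi(a,b)$. There is a random family $\mathcal F$ of pairwise non-overlapping steps between $a$ and $b$ such that $\Phi^{\mathcal F}(a,b)\ge(1-2\ell^{-3})T$ and, whenever $a\preceq z\preceq b$,*
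$$\mathbb E\big[\Phi(a,z)-\Phi^{\mathcal F}(a,z)\big]+\mathbb E\big[\Phi(z,b)-\Phi^{\mathcal F}(z,b)\big]=O(\ell^{-2}T+\ell^4\delta).$$

The proof is in Appendix A.3. The lemma lets us organize the recursion as a tree.

**Definition 3 (Plan tree).** A plan tree of level $0$ is empty. A plan tree of level $j\ge1$ over $(u,v)$ consists of:

- a root node with a target law $\pi$ as in (1);
- children, which are plan trees of level $j-1$ over pairwise non-overlapping steps between $u$ and $v$;
- for each *outcome* (a target $w$, or none), a list of children. Their steps, together with $(w^-,w^+)$ if there is a target, are distinct steps of one path from $u$ to $v$.

To *run* the tree, draw an outcome, receive credit $x_j$ if it is a target, and run the listed children independently. The *value* of the tree is the expected total credit. The targets of a run form a chain.

**Lemma 6.** *Some plan tree of level $J$ over $(s,t)$ has value at least $\phi_J(s,t)/4$.*

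*Proof.* We show by induction that every pair $(u,v)$ has a level-$j$ tree of value at least $\theta_j\phi_j(u,v)$. Here $\theta_j=\frac12(1-c\ell^{-2})^j$ for an absolute constant $c$. This suffices, since $J\le\ell$ and $\ell$ is large.

Take an optimal $\pi$ in (1) and let $\bar\pi=\sum_w\pi_w$. Apply Lemma 5 to $(u,v)$ with weights $\min\{\phi_{j-1},\delta_{j-1}\}$. Then $T=\Phi_{j-1}(u,v)\le\phi_j(u,v)$ and $\ell^4\delta_{j-1}=x_j/\ell$. Place the inductive trees on the steps of $\mathcal F$. For each outcome, list the steps of $\mathcal F$ on the best paths before and after the target, or on the best path from $u$ to $v$ if there is none. Averaged over $\mathcal F$, the value is at least
$$\bar\pi x_j+\theta_{j-1}\Big((1-c\ell^{-2})\phi_j(u,v)-\bar\pi x_j-\bar\pi\,O(x_j/\ell)\Big)\ge\theta_j\phi_j(u,v),$$
because $\theta_{j-1}\le1/2$. Fix a realization of $\mathcal F$ that attains the average. ∎

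**Lemma 7.** *If a plan tree of level $J$ over $(s,t)$ has value $X$, then $G=\Omega(X)$.*

*Proof.* The nodes whose intervals contain a given arc form a downward path in the tree, with at most one node per level. So each item $w$ can be a target at only one node. Let $a_w$ be the probability that this node is run, and let $\alpha_w=\pi_w/q_w\le1$. Then $X=\sum_wa_w\alpha_wr_w$. We ignore items with zero contribution.

*Retaining items.* On each arc, group the items by $\lfloor\log_2(1/a_w)\rfloor$. Since $a_w$ is nondecreasing in the level, the groups are consecutive in level order. Keep every third nonempty group, using the best of the three offsets. In each kept group, retain items from the lowest level upward until their $\alpha_w$ sum to at least $1$ or the group is exhausted. This sum is at most $2$.

If a kept group has unretained items, then by (I1) their total mean is at most the mean of the last retained item. That mean is at most the sum of $\alpha_wr_w$ over the retained items of the group. Within a group, $a_w$ varies by a factor of at most $2$. So the retained items contribute at least $X/9$.

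*The policy.* In advance and independently, *flag* each retained item with probability $\alpha_w/4$, and *freeze* each node with probability $1/2$. A frozen node draws its outcome immediately. A node is *excluded* if the outcome of a frozen proper ancestor omits the child leading to it. On each arc, *choose* the lowest-level flagged item whose node is not excluded, if there is one.

Now run the tree, using one round per level. At an unfrozen node, obtain a presence bit for each flagged item. Use a probe if the item is chosen, and a simulation otherwise. Pick uniformly among the flagged items whose bit is $1$. Overall this picks $w$ with probability at most $\pi_w$. So if nothing is picked, we can draw the outcome in such a way that its overall law is exactly $\pi$. Every node is then run with its original probability. Finally, collect the picked items that were chosen.

*Analysis.* The bits have their correct laws whatever the advance randomness is, so we treat them as independent of it. Let $w$ be a retained item of level $j$. By Fact 1, with probability at least $a_w\alpha_wq_w/16$ its node is run, is unfrozen, and picks $w$. This event involves only that node and its ancestors. Given it, $w$ is chosen if both of the following hold.

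1. No lower item of its group is flagged. This has probability at least $1/2$.
2. On its arc, all nodes of retained items in lower groups are excluded by nodes below level $j$.

If there is no such lower item, the second event is certain. Otherwise let $w'$ be the highest one, of level $j'$. Let $w''$, of level $i$, belong to the nonempty group just below that of $w$. Then $j>i>j'$ and $a_{w'}\le a_{w''}/2$. For $j'<h\le i$, let $\sigma_h$ be the probability that the arc's level-$h$ node lists the arc's level-$(h-1)$ node. These nodes all fail to exclude the node of $w'$ with probability
$$\prod_h\frac{1+\sigma_h}2\le\frac{1+\prod_h\sigma_h}2=\frac{1+a_{w'}/a_{w''}}2\le\frac34.$$

So the second event has probability at least $1/4$. The three events are independent, and hence $w$ yields expected value at least $a_w\alpha_wr_w/128$. It is probed with probability at most $a_w\alpha_w/8$, at a toll of at most $r_w/\ell$. Its net contribution is therefore at least $a_w\alpha_wr_w/256$. Summing over retained items completes the proof. ∎

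*Proof of Theorem 2.* Lemmas 6 and 7 give $\phi_J(s,t)=O(G)$. Substitute this into Lemma 4. ∎

## 5 Other Demand and Cost Settings

**One rider per arc.** Theorem 1 also holds if every arc has exactly one rider, with an independent valuation of finite mean. Define $R_e$ and $W$ from the Poisson market with $\lambda_e=1$. Selecting a random rider on each nonempty arc of that market gives the one-rider market with each rider retained with probability $1-\exp(-1)$. So the benchmarks are at most $2W$. Lemma 1 still holds, since a price is accepted with probability $\Lambda_e(p)$. No rank exceeds $1$, so the rest of the proof uses prices only through the signals of Lemma 1.

**Driving costs.** Zhao et al. subtract a cost for every arc driven, whether or not it carries a rider. No analogue of Theorem 1 holds for this objective.

**Proposition 1.** *With driving costs, the ratio between the net revenues of the optimal auction and of the best posted-price policy is unbounded, even for one driver and three arcs.*

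*Proof.* Take three consecutive arcs. The first costs $c$ and has no riders. The other two are free and have $\lambda_e=1$, with exponential valuations of mean $1$.

For a posted-price policy, let $Y_1,Y_2$ be the fares available on these two arcs. Whatever has been observed earlier, a price $p$ is accepted with probability at most $\exp(-p)$. So pricing an arc multiplies the expectation of $\exp(\text{total fare})$ by at most $2$. The net revenue is thus at most
$$\mathbb E(Y_1+Y_2-c)^+\le\mathbb E\exp(Y_1+Y_2-c)\le4\exp(-c).$$

Now let $v_1,v_2$ be the highest bids on the two arcs. An auction can serve both bidders when $v_1,v_2\ge1$ and $v_1+v_2\ge c+2$, at threshold prices. The virtual valuations are $v_i-1$, and each $v_i$ has density at least $\exp(-v_i-1)$. By Myerson's identity, the net revenue is at least
$$\exp(-4)\iint_{y_1,y_2\ge0}(y_1+y_2-c)^+\exp(-y_1-y_2)\,dy_1dy_2=(c+2)\exp(-c-4).$$
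The ratio tends to infinity with $c$. ∎

## 6 Conclusion

Under independent Poisson demand and without driving costs, a platform that takes advance bookings can give up bidding and charge one price per trip, at a loss of only $O((\log\log n)^2)$ in revenue and welfare. We have no superconstant lower bound, and the true ratio may be constant. It also remains open whether one round suffices for many identical drivers, and whether a policy with our guarantee can be computed in polynomial time.

## A Omitted Proofs

### A.1 Proof of Lemma 2

Fix a dispatch rule that attains $W$. We split its score by rank, and drop the subscript $e$ when it is clear.

**Ranks above 1.** Let $y$ be the expected number of such riders served on an arc, and let $y'=\max\{y,1\}$. By concavity, their expected score is at most $R(1+y)-R(1)\le yR(y')/y'$.

Post the price $p$ of Lemma 1 for $q=y'$. Let each driver simulate the whole market independently and follow her route in her simulation. She offers a seat wherever she served a rider of rank above $1$ there. The number $D$ of seats on the arc is a sum of independent Bernoulli variables with mean $y$. The number $N$ of acceptances is independent of $D$ and Poisson.

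Let $h=\lceil y'\rceil\le2y'$. For $X\in\{D,N\}$, throwing $X$ balls into $h$ bins shows that
$$\mathbb E\min\{X,h\}\ge h\,(1-\exp(-\mathbb EX/h))\ge\tfrac12\min\{\mathbb EX,h\}.$$
Since $\min\{D,N\}\ge\min\{D,h\}\min\{N,h\}/h$, the arc gains at least $yR(y')/(24y')$. So these ranks contribute at most $24\,\mathrm{POST}$ to $W$.

**Ranks at most 1.** On an arc with $R(1)>0$, let $z_i$ be the least rank with $R(z_i)=2^{-i}R(1)$. Concavity gives $z_i\le2^{-i}$, and ranks in $(z_0,1)$ have score zero. For $i\ge1$, *class $i$* consists of the ranks in $(z_i,z_{i-1}]$. Its expected total score is $R(z_i)$. Its scores are at most $p_i=R(z_i)/z_i$, which is nondecreasing in $i$.

Let $\bar R=\max_eR_e(1)$, which is at most $6\,\mathrm{POST}$ by Lemma 1. We discard two kinds of classes.

- Classes with $z_i<1/n$ have total score at most $2\sum_eR_e(1/n)$. Generate a signal of probability $1/n$ on every arc, and serve an arc if it is the only one that signals. This gains at least $\sum_eR_e(1/n)/18$.
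- Classes with $p_i<\bar R/n$ have total score at most $n\cdot(\bar R/n)\sum_{i\ge1}2^{-i}=\bar R$.

Both kinds contribute $O(\mathrm{POST})$. If no class remains, the empty item system works.

The remaining classes have $\bar R/n\le p_i\le n\bar R$. Round $p_i$ up to a power of two and call this the value of the class. Split the classes by the exponent of their value modulo $8\log_2\ell$, and keep the part that contributes most to $W$. This loses a factor of $8\log_2\ell$.

Let $x_1$ be the least kept value, so that every kept value is some $x_j$. Let $J$ be least such that $x_J$ exceeds $n$ times the largest kept value. Then $x_J\le2\ell^8n^3x_1\le2^{4\ell}x_1$, and hence $J\le\ell$.

**The items.** For each arc and each value $x$ kept on it, take the first kept class $i$ with that value. Create an item $w$ with $x_w=x$ and $r_w=R(z_i)$. Then $z_i/2\le q_w\le z_i$, and (I1) and (I2) hold. Given a signal of probability $q_w$, a driver gains at least $R(q_w)/(6q_w)\ge x_w/12$. Using signals as the answers to probes therefore gives $\mathrm{PROBE}\le12\,\mathrm{POST}$, with the same number of rounds.

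It remains to compare the kept score with $\mathrm{FULL}$. Mark each rider in a kept class of value $x$ independently, with probability equal to her score divided by $2x$. The number of marked riders with the arc and value of $w$ is Poisson with mean at most $q_w$. Let $\mathrm{FULL}'$ be the expected optimum when each item has an independent Poisson number of copies with mean $q_w$. Serving only the marked riders shows that $\mathrm{FULL}'$ is at least half of the kept contribution to $W$.

Now reveal only which items have at least one copy. Each driver independently resamples the numbers of copies given this information, and requests her chain in a fixed optimal dispatch for her sample. Given the revealed information, requests are independent across drivers. Their expected number $y$ for item $w$ is at most $q_w/(1-\exp(-q_w))\le2$. So $w$ is requested with probability at least $1-\exp(-y)\ge y/3$. Give it to one of the requesters. An item has a copy with probability at most $q_w$, so $\mathrm{FULL}\ge\mathrm{FULL}'/3$. ∎

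### A.2 Proof of Lemma 4

Let $\omega$ be the set of present low items, and let $Z=Z(\omega)$ be a most valuable chain in $\omega$. The *gaps* of a chain $w_1,\dots,w_m$, listed in route order, are the pairs $(s,w_1^-),(w_1^+,w_2^-),\dots,(w_m^+,t)$.

For $0\le j\le J$, put an item $w\in Z$ into $B_j$ if $(y,y+x_w]$ contains a multiple of $\delta_j$, where $y$ is the total value of the earlier items of $Z$. Then
$$\emptyset=B_J\subseteq\dots\subseteq B_0=Z,$$
and $B_j$ contains every item of $Z$ of level above $j$. We call the gaps of $B_j$ the *$j$-zones*. The items of $Z$ in one $j$-zone have total value below $\delta_j$. Since $\mathbb E|B_j|\le V/\delta_j$,
$$\sum_{j=1}^Jx_j\,\mathbb E|B_j|\le V/\ell^2.\tag{2}$$

Write $\mathcal B_j=(B_J,\dots,B_j)$. For $j\ge1$ and a $j$-zone $I$, let $y_j(I)$ be the expected value of the level-$j$ items of $Z$ in $I$, given $\mathcal B_j$. Let $c_j(I)$ be the total toll of the arcs in $I$ that carry a low level-$j$ item. The zone is *hot* if $c_j(I)>y_j(I)$, and *cold* otherwise.

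**Step 1: Hot zones.** Fix $j$ and draw a private copy of $\mathcal B_j$. In a hot zone $I$, the guards of the arcs counted in $c_j(I)$ have total mean $r\ge\ell c_j(I)>\ell y_j(I)$. Each has value at least $x_{j+1}$. Probe each independently with probability $\ell y_j(I)/r$.

The expected number found present is at most $\ell\delta_j/x_{j+1}\le1$. Collect one of them uniformly at random. By Fact 1 this yields at least $\ell y_j(I)/2$, at an expected toll of at most $y_j(I)$. Doing so in all hot $j$-zones gives $G\ge(\ell/4)\,\mathbb E\sum_{I\text{ hot}}y_j(I)$. Therefore
$$\sum_j\mathbb E\sum_{I\text{ hot}}y_j(I)\le4G.\tag{3}$$

**Step 2: Unpopular items.** Let $L=\lceil4(1+\ln3\ell)\rceil$. Let $N_j$ count the level-$j$ items of $Z$ in cold $j$-zones. In each cold zone, call the $L$-th, $2L$-th, … of these items *hubs*, and call the others *inner*. The set $H_j$ of level-$j$ hubs has size at most $N_j/L$. We call the gaps of $B_j\cup H_j$ the *$j$-blocks*. Each has fewer than $L$ inner items of level $j$.

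For a value $\beta$ of $\mathcal B_j$, a pair $I$ and a level-$j$ item $w$, let
$$\rho_w(\beta,I)=\Pr[\,w\text{ is an inner item in }I\mid\mathcal B_j=\beta,\ I\text{ is a }j\text{-block}\,].$$
Set it to zero if the condition has probability zero. The *popular* items are those in $K(\beta,I)=\{w:\rho_w(\beta,I)>8q_w\}$. Writing $q(K)=\sum_{w\in K}q_w$, we have
$$q(K(\beta,I))\le\tfrac18\sum_w\rho_w(\beta,I)\le L/8.\tag{4}$$
Let $U_j$ count the inner level-$j$ items that are not popular for their own block. We claim that
$$\sum_jx_j\,\mathbb EU_j\le8L\,\phi_J(s,t).\tag{5}$$

Let $X_j(I)$ be the total value of the unpopular inner items of level at most $j$ in $I$, divided by $8L$. We show by induction that $\Phi_j(I)\ge\mathbb E[X_j(I)\mid\mathcal B_j]$ for every $j$-zone $I$. This is trivial for $j=0$.

For $j\ge1$, condition on the event $\mathcal E$ that $\mathcal B_j=\beta$ and a given pair $I$ is a $j$-block. This event and the level-$j$ items of $Z$ are determined by $\mathcal B_{j-1}$. Draw at most one target, giving probability $1/(8L)$ to each unpopular inner level-$j$ item in $I$. The resulting law satisfies $\pi_w\le q_w$, so it is feasible in (1).

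Every $(j-1)$-zone within $I$ lies entirely before or after the target. These zones contain all the inner items of lower level in $I$. Superadditivity and the induction hypothesis give
$$\phi_j(I)\ge\mathbb E[X_j(I)\mid\mathcal E].$$
The right side is at most $\delta_j$, so it is also at most $\min\{\phi_j(I),\delta_j\}$. For every realization, $\Phi_j$ of a zone is at least the sum of these minima over its blocks. Taking expectations given $\mathcal B_j$ completes the induction. The only $J$-block is $(s,t)$, so the last display for $j=J$ gives (5).

**Step 3: Resampling the hubs.** Put $\tilde q_w=q_w/(2\ell)$. Given $\mathcal B_j=\beta$, let $\nu_\beta$ be the law of $H_j$, and let $D_\beta$ be the set of low level-$j$ items in cold zones. Using fresh randomness, form $\xi$ by including each $w\in D_\beta$ independently with probability $\tilde q_w$. Then draw $H_j'$ from the conditional law of $H_j$ given $\beta$ and $H_j\cup\xi$.

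Given $\beta$, the sets $H_j$ and $H_j'$ are exchangeable. Moreover $H_j'\setminus H_j\subseteq\xi$. Let $g_j=\mathbb E|H_j'\setminus H_j|=\mathbb E|H_j\setminus H_j'|$. We claim that
$$\sum_jx_jg_j\le2G+V/\ell.\tag{6}$$

Consider the following policy. *Activate* each low item independently with probability $1/(2\ell)$. Give each activated item a presence bit, which is the true one for the highest activated item of an arc and is simulated for the others. Let $\xi^*$ be the set of activated items whose bit is $1$.

For $j=J,\dots,1$, the policy holds a sample $\beta$ of $\mathcal B_j$ and does the following.

1. On every unprobed arc with an activated item in $D_\beta$, it probes the highest activated item. It now knows $\xi=\xi^*\cap D_\beta$.
2. It privately draws $H_j\sim\nu_\beta$ and generates $H_j'$ as above.
3. It draws $\mathcal B_{j-1}$ from its conditional law given that $\mathcal B_j=\beta$ and that the hub set is $H_j'$.

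The level-$j$ activations and bits are independent of $\beta$. Hence $H_j'\sim\nu_\beta$, and each sample has the correct law. In particular, the final sample of $B_0$ is a chain containing every $H_j'$. By the definition of cold zones, the expected toll is at most $V/(2\ell)$.

The chain depends on the activations and bits only through $\xi^*$. Given $\xi^*$, each item outside it is activated with probability at most $1/(2\ell)$. Consider $w\in H_j'\cap\xi^*$, whose arc has been probed. With conditional probability at least $1/2$, no item outside $\xi^*$ is activated on this arc. In that case the probed item is present and has value at least $x_j$, and we collect it. So $G\ge\frac12\sum_jx_jg_j-V/(2\ell)$, which is (6).

**Step 4: Popular items.** Fix $j$, drop it from the notation, and write $\beta$ for $\mathcal B_j$. Use the coupling from the start of Step 3. Let $S=H\cap H'$, and let $K$ be the union of the sets $K(\beta,I)$ over all gaps $I$ of $B\cup S$. The set $K$ is determined by $(\beta,S)$ and is disjoint from $S$. Let $Y=|K\cap\omega|$.

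All but at most $2|H\setminus H'|$ blocks are gaps of $B\cup S$, and the popular inner items of those blocks are counted by $Y$. Conversely, all but at most $|H\setminus H'|$ gaps of $B\cup S$ are blocks. Together with (4), this gives
$$\mathbb EN\le\mathbb E|H|+\mathbb EU+\mathbb EY+2Lg,\qquad\mathbb E\,q(K)\le(\mathbb EN+Lg)/8.\tag{7}$$

We bound $\mathbb EY$ by a change of measure. Write $\tilde q^{\,h}=\prod_{w\in h}\tilde q_w$, and define
$$\Gamma=\sum_{h\subseteq H\cup\xi}\frac{\nu_\beta(h)}{\tilde q^{\,h}},\qquad F=\exp\big(Y-2q(K)\big)\,(3\ell)^{-|H'|}\,2^{-9\ell|B|}.$$
Given $\beta$, the quantity $\Gamma$ is the density of the law of $H\cup\xi$ with respect to that of $\xi$, evaluated at $H\cup\xi$. Relative entropy is nonnegative, so $\mathbb E\ln\Gamma\ge0$. By Bayes' rule, $H'$ equals a given $h\subseteq H\cup\xi$ with probability $\nu_\beta(h)/(\tilde q^{\,h}\Gamma)$.

Given $\omega$, the quantity $F$ is a function $F(H')$ of $H'$ alone. Averaging over $\xi$ therefore gives
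$$\mathbb E[\Gamma F\mid\omega]=\sum_h\nu_\beta(h)\,F(h)\,/\,\tilde q^{\,h\cap H}.$$
Since $h\cap H\subseteq\omega$, we get an upper bound by summing over all possible $\beta$ and all $S\subseteq h\cap\omega$:
$$\mathbb E[\Gamma F]\le\sum_\beta2^{-9\ell|B|}\sum_h\frac{\nu_\beta(h)}{(3\ell)^{|h|}}\sum_{S\subseteq h}\frac{\mathbb E\big[\mathbf 1_{S\subseteq\omega}\exp(|K\cap\omega|-2q(K))\big]}{\tilde q^{\,S}}.$$

In each term, $S$ and $K$ are fixed disjoint sets, and $\mathbb E\exp|K\cap\omega|\le\exp(2q(K))$. So the last fraction is at most $(2\ell)^{|S|}$, and the sum over $S$ is at most $(1+2\ell)^{|h|}\le(3\ell)^{|h|}$.

A value $\beta$ is specified by labeling each item of $B$ with the largest $i$ such that it belongs to $B_i$. There are at most $n\ell^2\le2^{2\ell}$ labeled items. Hence
$$\mathbb E[\Gamma F]\le\sum_\beta2^{-9\ell|B|}\le(1+2^{-9\ell})^{2^{2\ell}}\le\exp(2^{-7\ell}).$$
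Jensen's inequality gives $\mathbb E\ln F\le\mathbb E\ln(\Gamma F)\le2^{-7\ell}$. Since $\mathbb E|H'|=\mathbb E|H|$, this implies
$$\mathbb EY\le2\,\mathbb E\,q(K)+\ln(3\ell)\,\mathbb E|H|+9\ell\,\mathbb E|B|+2^{-7\ell}.$$
Substitute this into (7) and use $(1+\ln3\ell)|H|\le N/4$. Restoring the index $j$, we obtain
$$\mathbb EN_j\le2\,\mathbb EU_j+6Lg_j+18\ell\,\mathbb E|B_j|+2^{1-7\ell}.\tag{8}$$

**Step 5: Summing over levels.** Each level-$j$ item of $Z$ lies in $B_j$, in a hot $j$-zone, or in a cold $j$-zone. So (2), (3), (5), (6) and (8) give
$$V\le(4+12L)\,G+16L\,\phi_J(s,t)+\frac{6L+19}{\ell}\,V+2^{2-7\ell}x_J.$$
If the driver has no low item, then $V=0$. Otherwise, probing one low item $w$ shows that $G\ge r_w/2\ge2^{-\ell-2}x_1$. By (I2), the last term is then at most $G$. For large $\ell_0$, the coefficient of $V$ on the right is at most $1/2$. Since $L=O(\log\ell)$, the lemma follows. ∎

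### A.3 Proof of Lemma 5

**Records.** Order at most $n+2$ objects uniformly at random, except that one designated object comes first. Reveal sets of objects one after another, each set being determined by the relative order of the objects already revealed. We claim that the earliest revealed object changes $O(\ell)$ times in expectation. Until the designated object appears, a set that raises the number revealed from $k$ to $k'$ causes a change with probability $(k'-k)/k'\le\sum_{k<i\le k'}1/i$. The designated object causes one last change. This proves the claim.

**Cells.** Let $\Delta=\ell^3\delta$. For $a\preceq z\preceq b$, define the *cell* of $z$ as
$$\big(\lfloor\Phi(a,z)/\Delta\rfloor,\ \lfloor\Phi(z,b)/\Delta\rfloor\big).$$
Both coordinates are monotone along $\preceq$. So a path changes cell at most $2T/\Delta$ times, and the steps on which it does so weigh at most $2\ell^{-3}T$ in total.

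The part of a path inside one cell is contiguous, and we call it a *leg*. Two legs overlap if some of their steps do. If a step of a leg contains arc $e$ in its interval, then $e^-$ is in the leg's cell. Hence legs in different cells do not overlap.

**Out-paths.** For each $z$, fix a maximum-weight path from $z$ to $b$, called its *out-path*. Order the out-paths randomly, with that of $a$ first. A leg with first state $u$ *sees* every out-path that has a state $u'\succeq u$ in the same cell, including its own path. *Keep* the leg if its own path is the earliest one it sees. Overlapping legs see each other's paths, so no two kept out-legs overlap.

Walk from $z$ to $b$, starting on the out-path of $z$. At the start of a leg, follow the leg if it is kept. Otherwise, jump to the last state in this cell of the earliest path seen, and continue along that path.

Each step along an out-path lowers $\Phi(\cdot,b)$ by exactly its weight, and each jump lowers it by less than $\Delta$. The walk is always on the earliest path seen so far, so it makes $O(\ell)$ jumps in expectation. Therefore the kept legs on the walk have expected weight at least
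$$\Phi(z,b)-2\ell^{-3}T-O(\ell\Delta).\tag{9}$$
The walk from $a$ never jumps, so its kept legs always weigh at least $(1-2\ell^{-3})T$.

**In-paths.** Apply the time-reversed construction, with an independent order, to maximum-weight paths from $a$ to each $z$. This gives pairwise non-overlapping kept in-legs. It also gives a walk from $a$ to each $z$ that satisfies (9) with $\Phi(a,z)$ in place of $\Phi(z,b)$.

Let $\mathcal F$ consist of all steps of kept out-legs, together with the steps of kept in-legs that overlap none of them. The steps of $\mathcal F$ are pairwise non-overlapping. The bounds on $\Phi^{\mathcal F}(a,b)$ and $\Phi^{\mathcal F}(z,b)$ follow from the out-walks.

**Repairing an in-leg.** Condition on the order of the in-paths, and fix a kept in-leg with steps $I_1,\dots,I_m$. For each out-leg $k$ that overlaps it, let $\tau(k)$ be the largest index of an overlapped step. If $\tau(k)<\tau(k')$, then $k$ sees the path of $k'$, because one can travel between them along the in-leg. So the path of a kept $k$ is earlier than the paths of all legs with larger $\tau$. Reveal these paths in decreasing order of $\tau$. The bound on records shows that kept out-legs take $O(\ell)$ distinct values of $\tau$ in expectation.

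Scan the in-leg from its start. On reaching a step $I_i$ that overlaps a kept out-leg $k$, let $i'=\tau(k)$. We replace $I_i,\dots,I_{i'}$ as follows and resume the scan at $I_{i'+1}$.

If $i'=i$, we forfeit this step. Otherwise, let $O_p$ and $O_{p'}$ be steps of $k$ that overlap $I_i$ and $I_{i'}$, respectively. Acyclicity gives $p\le p'$. The steps $I_{i+1},\dots,I_{i'-1}$ lie between the start of $O_p$ and the end of $O_{p'}$. The out-path has maximum weight, so they weigh no more than $O_p,\dots,O_{p'}$.

In turn, the steps $O_{p+1},\dots,O_{p'-1}$, if there are any, lie between the start of $I_i$ and the end of $I_{i'}$. They belong to $\mathcal F$. Using them in place of $I_i,\dots,I_{i'}$ loses at most $4\delta$.

Different replacements have different values of $\tau$, so the in-leg loses $O(\ell\delta)$ in expectation. The walk from $a$ to $z$ has at most $1+2T/\Delta$ legs, so all its repairs lose $O(\ell\delta+\ell^{-2}T)$ in expectation. Together with the time-reversed form of (9), this gives the bound on $\Phi^{\mathcal F}(a,z)$. ∎
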